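# Skill or Luck: The Price of Learning from Action-Free Data without Identifiable Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-free video shows what happened, but not whether anyone made it happen. Existing guarantees for turning such data into dense online feedback avoid this ambiguity by assuming deterministic dynamics or a known set of action outcomes. We remove these assumptions and determine what the ambiguity costs.

Let $C_k$ be the coefficient with which the videos cover $k$ consecutive steps of optimal play, and let $L=\sum_k\gamma^k/C_k$. Suppose the temporal difference of the optimal value is bounded by $\sigma$. We show that passive data then reduce online reinforcement learning in a stochastic MDP to a contextual bandit, at a loss of $O(\sigma/\sqrt L)$ per step. The demonstrators may be arbitrary, unmodelled and unlabelled. A slow planner decides when to stop watching each video, and a fast planner backs up everything watched until then. The method runs in polynomial time on finite state spaces and extends to general function approximation.

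For every nondecreasing coverage profile above an absolute constant, we prove a matching lower bound that persists for exponentially many online steps, even with unlimited video. On long-horizon tasks, longer videos therefore drive the loss to zero exactly when $\sum_k 1/C_k$ diverges.

## 1. Introduction

Videos are far cheaper than interaction, and passive reinforcement learning (RL) tries to substitute the first for the second. Wu et al. (2024) proposed a mechanism for doing so. A value function learned from state sequences scores every online transition, so the online learner only has to solve a bandit problem.

The obstacle is randomness. A good transition in a video may reflect a good action or good luck, and a learner that confuses the two chases outcomes it cannot reproduce. Wu et al. exclude this by assuming *identifiable dynamics*: at every state, the set of next-state distributions that actions can produce is known. Together with the reward, these sets already determine the optimal value function. The question of what the videos themselves can teach was thus left open.

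We answer it using the fact that skill persists while luck does not. A demonstrator who has kept up a good pace is more likely to be skilled. Selecting that demonstrator's *next* transition introduces no optimistic bias, because its noise has not yet been drawn. This gives a statistical role to the two time scales that Wu et al. use in their empirical algorithm: the slow scale selects, and the fast scale evaluates.

We prove three results.

1. On finite state spaces, a polynomial-time algorithm learns a value function that never overestimates and is within $O(\sigma/\sqrt L)/(1-\gamma)$ of optimal (Theorem 3.2).
2. A corresponding guarantee holds on arbitrary state spaces with function approximation, without any class for the behavior. In both settings the online regret is $O(\sigma T/\sqrt L)$ plus that of a contextual bandit (Theorems 3.4 and 3.5).
3. The rate $1/\sqrt L$ is optimal profile by profile, among all algorithms (Theorem 3.6).

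### 1.1. Related Work

**Passive RL.** The action-free value objectives of Ghosh et al. (2023) and Park et al. (2023) are justified under deterministic dynamics. Chang et al. (2022) use latent labels that refine the true actions. Wu et al. (2024) treat linear MDPs with known outcome sets. We keep their division into offline value learning and an online bandit, and drop the known outcomes. Paster et al. (2022) and Yang et al. (2023) separate luck from control when actions are recorded.

**Identifying latent actions.** Schur (2026) identifies stochastic action effects at the population level, given demonstrator identities and rank and diversity conditions. We use neither identities nor rank conditions, and our guarantees are finite-sample. Past states have served as instruments in imitation learning with recorded actions (Swamy et al., 2022).

**Hybrid RL from observations.** Song et al. (2024), building on Sun et al. (2019), compete with covered policies using state-only data. Their bound has no error floor. It requires completeness and a policy class that realizes the data, and its *online* cost grows with the square of a coverage coefficient. In our bounds, state coverage affects only the number of videos. Theorem 3.6 shows that such a guarantee must have a floor.

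**Techniques.** Our stopping rule is a sequential test in the style of Wald (1945). Abandoning poor performers is familiar from bandits with infinitely many arms (Berry et al., 1997). We also use pessimistic value iteration (Jin et al., 2021) and a test-and-update loop like that of multicalibration (Hébert-Johnson et al., 2018).

## 2. Preliminary

Consider an MDP with state space $\mathcal S$, finite action set $\mathcal A$, unknown kernel $P$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A goal determines a known reward $r:\mathcal S\to[0,1]$. We fix one goal; by a union bound, the same data serve any finite set of goals. All functions are measurable. Write

$$\delta_V(s,s')=r(s)+\gamma V(s')-V(s),\qquad \bar\delta_V(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}\,\delta_V(s,s').$$

The Bellman operator is $\mathcal TV(s)=V(s)+\max_a\bar\delta_V(s,a)$, with fixed point $V^\star$.

The data are independent *clips* $(s_0,\dots,s_h)$. The demonstrator chooses the hidden action $a_k$ by an arbitrary rule that may use the clip's past and private randomness. Given the past and $a_k$, the next state has law $P(\cdot|s_k,a_k)$. Let $\nu_s$ be the law of a clip that starts at $s$.

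**Online regret.** For a benchmark $V^\circ:\mathcal S\to[0,H]$, usually $V^\star$, we follow Liu and Su (2020) and set

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[(1-\gamma)V^\circ(s_t)-r(s_t)\big].$$

A fixed function $\widehat V$ defines a contextual bandit with context $s_t$ and reward $\delta_{\widehat V}(s_t,s_{t+1})$. Its regret is

$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\Big[\max_a\bar\delta_{\widehat V}(s_t,a)-\bar\delta_{\widehat V}(s_t,a_t)\Big].$$

### 2.1. Multiscale Coverage

A strategy, possibly history-dependent, *sustains* $V^\circ$ if $\mathbb E[\delta_{V^\circ}(s_k,s_{k+1})\mid s_0,\dots,s_k]\ge0$ for all $k$. Every optimal strategy sustains $V^\star$, and every stationary policy sustains its own value function.

**Definition 2.1 (Multiscale Coverage).** Let $\sigma>0$ and $L\ge1$. The benchmark $V^\circ$ is *$(\sigma,L)$-covered* if the following hold for every starting state $s$.

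1. Under $\nu_s$, every transition has $|\delta_{V^\circ}|\le\sigma$ almost surely.
2. Some strategy started at $s$ sustains $V^\circ$, and for each $k<h$ its law of $(s_0,\dots,s_k)$ is at most $C_k(s)$ times the corresponding marginal of $\nu_s$. Here $C_0(s)=1$, $C_k(s)\in[1,\infty]$, and
$$\sum_{k=0}^{h-1}\frac{\gamma^k}{C_k(s)}\ \ge\ L.$$

The first condition says that no single step is decisive. It holds for $V^\star$ with $\sigma=t_0+1$, for every goal, if the endpoints of each possible transition can reach one another in $t_0$ expected steps.

The second measures how long good play lasts. If a $1/C$ fraction of demonstrators act optimally for a whole clip and $h\le H$, then $L$ is of order at least $h/C$. If intentions are redrawn at every step, then typically $C_k=C^k$ and $L$ is a constant. No clip needs to complete the task, and $H$ may be much larger than $h$.

## 3. Theoretical Analysis

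How can a learner select good behavior without selecting good luck? Expectile regression weights a transition by its own outcome, so it selects both. We decide whether to use a transition before seeing its outcome.

Throughout, $\zeta$ is a confidence parameter and

$$\varepsilon=\sigma/\sqrt L,\qquad b=\sigma\sqrt L,\qquad\text{so that}\quad \varepsilon b=\sigma^2,\quad b=\varepsilon L,\quad \varepsilon\le\sigma\le b.$$

**Definition 3.1 (Pace).** For $f:\mathcal S\to\mathbb R$, the *lead*, *cut time* and *watched length* of a clip are

$$Z^f_k=\sum_{i<k}\gamma^i\big(\delta_f(s_i,s_{i+1})+\varepsilon\big),\qquad \tau_f=h\wedge\min\{k:Z_k^f<-2b\},\qquad \ell_f=\sum_{k<\tau_f}\gamma^k.$$

We say that $f$ *keeps pace* on $X\subseteq\mathcal S$ if $\sum_{\text{clips with }s_0\in X}(L/3-\ell_f)\le h\zeta$.

The transition that causes the cut is kept. Hence the event $\{k<\tau_f\}$ depends only on $s_0,\dots,s_k$.

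We use two elementary facts. If $\delta_f\ge-2\sigma$ along a clip, then

$$Z_k^f\ge-4b\quad\text{for all }k\le\tau_f.\tag{1}$$

Also, for any function $W$ and any $\rho\le h$, telescoping gives

$$\sum_{k<\rho}\gamma^k\big(\delta_W(s_k,s_{k+1})+\varepsilon\big)=Z^f_\rho+\gamma^\rho(W-f)(s_\rho)-(W-f)(s_0).\tag{2}$$

Algorithm 1 applies this rule on a finite state space. The origin $z$ of a cut clip plays the role of an abstract action, and the outcome distributions of these actions are learned from the data.

> **Algorithm 1: Paced Planners, Finite State Space**
>
> **Input:** $n$ clips from each state; parameters $\sigma,L,\zeta$. Put $R=H$ and $\Theta=R^2\zeta/(2\varepsilon)$.
>
> **Slow planner.** Start from $U\equiv\sigma\lceil H/\sigma\rceil$. Call $s$ *violated* if $U$ does not keep pace on $\{s\}$, or if some observed transition from $s$ has $\delta_U<-2\sigma$. While some violated $s$ has $U(s)>0$, decrease $U(s)$ by $\sigma$.
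>
> **Cut.** Put $n_z(s,s')=\sum_{\text{clips from }z}\sum_{k<\tau_U}\gamma^k\,\mathbb 1\{s_k=s,\ s_{k+1}=s'\}$. Put $n_z(s)=\sum_{s'}n_z(s,s')$ and $\widehat P_z(s'|s)=n_z(s,s')/n_z(s)$.
>
> **Fast planner.** Return the fixed point of
> $$\widehat V(s)=\max\Big\{0,\ \max_{z:\,n_z(s)>0}\Big[r(s)+\gamma\widehat P_z\widehat V(s)-\varepsilon-\frac{\Theta}{n_z(s)}\Big]\Big\}.\tag{3}$$

With $S=|\mathcal S|$, the slow planner makes at most $S\lceil H/\sigma\rceil$ updates. Equation (3) is a contraction on $[0,H]^{\mathcal S}$ and can be solved by linear programming.

### 3.1. Theoretical Guarantees

**Theorem 3.2 (Value Learning without Identifiability).** Let $\zeta=S\log(2H/\sigma+4)+\log(2S^2/\xi)$. With probability at least $1-\xi$, Algorithm 1 satisfies the following.

1. $\widehat V\le\mathcal T\widehat V$, and hence $\widehat V\le V^\star$. This needs no coverage assumption.
2. If $V^\circ$ is $(\sigma,L)$-covered and $n\ge(SH^2/\sigma^2+15h/L)\,\zeta$, then at every state
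$$\widehat V\ \ge\ V^\circ-\frac{17\,\sigma}{(1-\gamma)\sqrt L}.$$

The proof is in Appendix A.1. The first property is preserved under pointwise maxima. One can therefore run the algorithm over a grid of pairs $(\sigma,L)$ and keep the maximum, so neither parameter has to be known.

For general state spaces, the data are $N$ i.i.d. clips with $s_0\sim\mu$. Put $B=15\varepsilon h$.

**Assumption 3.3.**

(a) A known finite class $\mathcal F$ of functions $\mathcal S\to[0,H]$ contains some $f^\circ$ with $\|f^\circ-V^\circ\|_\infty\le\varepsilon/2$.

(b) For every $V:\mathcal S\to[0,H+B]$, a known list $\mathcal Q(V)$ of at most $K$ functions contains some $q$ with $\|q-\mathcal TV\|_\infty\le\varepsilon$.

(c) Under every online strategy, the law of each $s_t$ is at most $\kappa\mu$.

Let $R_0$ bound $|\delta_f|$ almost surely under every state and action, for all $f\in\mathcal F$. The choice $R_0=H$ is always valid. Put $R=\max\{1,R_0+B\}$.

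For $V^\circ=V^\star$, a finite class $\mathcal M$ containing the true MDP gives (a) and (b) with $|\mathcal F|,K\le|\mathcal M|$. In a $d$-dimensional linear MDP, nets of the weight vectors give $\log(|\mathcal F|K)=\widetilde O(d)$. No part of the assumption restricts the complexity of the demonstrators.

**Theorem 3.4 (General Function Approximation).** Suppose that $V^\circ$ is $(\sigma,L)$-covered, Assumption 3.3 holds, and
$$N\ge c\,\kappa^3(R/\varepsilon)^5\log(2|\mathcal F|K/\xi)$$
for a large absolute constant $c$. With probability at least $1-\xi$, Algorithm 2 of Section 4 returns $\widehat V:\mathcal S\to[0,H+B]$ with $|\delta_{\widehat V}|\le R$ and

$$\mathbb E_\mu\big(V^\circ-\widehat V-\varepsilon/2\big)_+\le\frac{3\varepsilon H}\kappa,\qquad \mathbb E_\mu\big(\widehat V-\mathcal T\widehat V-19\varepsilon\big)_+\le\frac{5\varepsilon}\kappa.$$

The proof is in Appendix A.2. Either value function can be handed to any bandit algorithm.

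**Theorem 3.5 (Online Regret).** Whenever both conclusions of Theorem 3.2 hold, or those of Theorem 3.4 hold together with Assumption 3.3(c), every online strategy satisfies

$$\mathrm{Reg}(T)\ \le\ \underbrace{\frac{28\,\sigma}{\sqrt L}\,T}_{\text{price of luck}}\ +\ \underbrace{\mathrm{BR}(T)}_{\text{bandit regret}}\ +\ H+R.$$

The proof is in Appendix A.3. Two published bounds apply to the bandit term, and both allow adaptively chosen contexts.

- If rewards lie in $[-R,R]$ and their mean belongs to a known finite class $\mathcal G$, SquareCB has regret $O(R\sqrt{|\mathcal A|T\log(|\mathcal G|T)})$ (Foster & Rakhlin, 2020). A model class supplies such a $\mathcal G$ with $|\mathcal G|\le|\mathcal M|$.
- In a linear MDP the mean reward is a known offset plus a linear function of the features. OFUL then has regret $\widetilde O(Rd\sqrt T)$ (Abbasi-Yadkori et al., 2011). For $R=O(H)$, this is the bandit term that Wu et al. obtain under identifiability.

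Neither bound involves $S$ or $\kappa$. If $R_0=O(\sigma)$ in Theorem 3.4, then $R=O(1+\sigma h/\sqrt L)$. In that case neither $N$ nor the $\sqrt T$ term grows polynomially with the horizon.

The linear term cannot be improved.

**Theorem 3.6 (Lower Bound for Every Profile).** Let $h,D\ge2$ be integers and $H\ge8Dh^2$. Let $C_0=1$ and $11\le C_1\le\dots\le C_{h-1}<\infty$, and put $L=\sum_{k<h}\gamma^k/C_k$. There are MDPs $M_0,M_1,\dots,M_{2^D}$ with three actions and the same finite state space, reward, initial state and clip laws $(\nu_s)$, such that:

1. In each $M_j$ with $j\ge1$, the function $V^\star$ is $(1,L)$-covered with $C_k(s)=C_k$.
2. For every algorithm, even one that knows the family and $(\nu_s)$, and every $T\le2^{D-2}$, some $M_j$ with $j\ge1$ has
$$\mathrm{Reg}(T)\ge\frac{T}{100\sqrt L}.$$
3. The optimal value of the initial state is smaller in $M_0$ than in every other $M_j$ by at least $H/(100\sqrt L)$.

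Section 5 gives the construction and Appendix A.4 the proof. Scaling the rewards gives the same result for any $\sigma\le1$. By part 3, no estimator that avoids overestimation can improve Theorem 3.2 by more than a constant factor.

For $H=8Dh^2$, Theorem 3.5 bounds the regret on this family by $28T/\sqrt L+\widetilde O(H\sqrt{DT})$. The minimax regret is therefore $\Theta(T/\sqrt L)$ for all $T$ between a polynomial in $(D,h)$ and $2^{D-2}$.

For long horizons, the optimal loss per step thus depends on the whole profile through one harmonic sum:

| Growth of $C_k$ | Optimal loss per step ($\sigma=1$) |
|---|---|
| constant $C\le h$ | $\sqrt{C/h}$ |
| $k^\alpha$, $0<\alpha<1$ | $h^{-(1-\alpha)/2}$ |
| $k$ | $(\log h)^{-1/2}$ |
| $k^\alpha$ with $\alpha>1$, or exponential | constant |

Longer clips remove the loss exactly when $\sum_k1/C_k=\infty$. In particular, one-step coverage alone cannot replace identifiability.

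## 4. Paced Planners with Function Approximation

On a large state space the kernels $\widehat P_z$ cannot be estimated, because they depend on the unmodelled behavior. We instead use cut clips to refute candidate backups that are too low. The slow planner supplies a floor $U$. The fast planner starts at the ceiling $U+B$ and descends along unrefuted backups. The analysis shows that it rarely reaches the floor.

### 4.1. Plans

Let $m=\lceil\kappa R/\varepsilon\rceil+1$. A *plan* is a tuple $\omega=(f_1,\dots,f_p;\,q_0,\dots,q_{j-1})$ with $1\le p\le m$, $0\le j\le m$, $f_i\in\mathcal F$ and $q_i\in\mathcal Q(V_i)$, where

$$U=\max_i f_i,\qquad V_0=U+B,\qquad V_{i+1}=V_i^{q_i},\qquad V^q:=\max\{U,\ \min\{V,\ q+18\varepsilon\}\}.$$

Its *value* is

$$V_j=\max\Big\{U,\ \min\big\{U+B,\ \min_{i<j}(q_i+18\varepsilon)\big\}\Big\}.\tag{4}$$

There are at most $\Omega=(4|\mathcal F|K)^m$ plans, and they do not depend on the data. Put $\zeta=\log(4m\Omega^2/\xi)$ and $\Theta=R^2\zeta/(2\varepsilon)$.

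### 4.2. Slow Test

The *contact set* of a plan is $X_\omega=\{V_j=U\}$. Divide it into at most $m$ *cells* according to the first $f_i$ that attains $U$.

Call $f\in\mathcal F$ *credible* if $\delta_f\ge-2\sigma$ on all observed transitions and $f$ keeps pace on every cell of every plan.

### 4.3. Fast Test

Fix a plan and a clip with $s_0\in X_\omega$. Let $f$ be the function of the cell containing $s_0$, and put

$$\rho=\tau_f\wedge\min\{k:V_j(s_k)=U(s_k)+B\}.$$

For $k<\rho$, Equation (4) gives an index $i<j$ with $q_i(s_k)+18\varepsilon\le V_j(s_k)$. Let $i(s_k)$ be the first such index. Define

$$w_k^{\omega,i}=\gamma^k\,\mathbb 1\{s_0\in X_\omega,\ k<\rho,\ i(s_k)=i\},$$

which depends only on $s_0,\dots,s_k$.

Let $V$ be the value of any plan. Call $q\in\mathcal Q(V)$ *unrefuted for $V$* if, for all $\omega$ and $i$,

$$\sum_{\text{clips}}\sum_{k<h}w_k^{\omega,i}\big(r(s_k)+\gamma V(s_{k+1})-q(s_k)-2\varepsilon\big)\le\Theta.\tag{5}$$

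### 4.4. Algorithm Summary

Write $\widehat{\mathbb E}$ for the average over the $N$ starting states.

> **Algorithm 2: Paced Planners, General State Space**
>
> **Slow planner.** Let $U$ be any credible function; return $0$ if there is none. While some credible $f$ has $\widehat{\mathbb E}(f-U)_+>\varepsilon H/\kappa$, set $U\leftarrow\max\{U,f\}$.
>
> **Fast planner.** Set $V\leftarrow U+B$. While some $q$ unrefuted for $V$ has $\widehat{\mathbb E}(V-V^q)>\varepsilon/\kappa$, set $V\leftarrow V^q$.
>
> **Return** $\widehat V=V$.

Both loops are monotone. The first makes at most $\kappa/\varepsilon$ updates and the second at most $\kappa B/\varepsilon$. Each number is at most $m-1$. So the run defines a plan, and it remains a plan after one more fast update.

## 5. Hard Instances

We hide one room in which good outcomes can be produced among many rooms in which they merely happen. Given the profile, put

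$$G_0=1,\quad G_i=11/C_i\ \ (0<i<h),\quad G_h=0,\qquad \Lambda=\sum_{i<h}G_i,\qquad J=\lceil3\sqrt\Lambda\rceil,\qquad \eta=1/J.$$

**States.** Take a complete binary tree of depth $D$ and subdivide each edge into $h$ edges. Each leaf has a *room*, with walk positions $0,\dots,J-1$ and streak positions $0,\dots,h-1$. The leaf itself is walk position $0$.

A state is a pair $(y,x)$. Here $y$ is a position and $x\in\{-1,0,1\}$ is the coin tossed in the last transition, with $x=0$ if there was none. The reward is $(1+x)/2$. The online agent starts at the root with $x=0$.

**Actions.** Outside the rooms, the three actions move deterministically to the neighboring positions, with repetition if there are only two, and toss no coin. In a room they act as follows.

| Action | At walk position $i$ | At streak position $i$ |
|---|---|---|
| *toss* | Toss a fair coin $x$ and move to $\max\{i+x,0\}$. Reaching $J$ means entering streak position $0$. | Toss a coin of mean $\eta$. Independently, advance to $i+1$ with probability $G_{i+1}/G_i$, and otherwise go to walk position $0$. |
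| *leave* | Move to the leaf's neighbor in the tree, with no coin. | Toss a coin of mean $\eta$ and go to walk position $0$. |
| *push* | Same as *toss*. | Same as *toss*. |

This defines $M_0$. The MDP $M_j$ differs only in the effect of *push* in room $j$. There the walk's coin has mean $\eta$, and the streak advances with certainty when $i<h-1$. We call the other rooms *ordinary*.

A walk of length $1/\eta$ hides the bias, since the likelihood ratio along it never exceeds $e$. It also takes about $1/\eta^2$ steps to cross by chance, which outweighs a streak of mean length $\Lambda$.

## 6. Conclusion

Passive data can supply dense online feedback in stochastic environments without known action outcomes. The prerequisite is persistence of good behavior, measured by $L=\sum_k\gamma^k/C_k$, and the worst-case price is of order $1/\sqrt L$ per step. Algorithm 2 is statistically but not computationally efficient, and we have not optimized the number of clips. The lower bound covers long horizons and $\sigma\le1$, and does not settle the dependence on larger $\sigma$.

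## A. Missing Proofs and Auxiliary Lemmas

The probabilistic inputs are Lemmas A.2–A.4, proved in Appendix A.5.

### A.1. Proof of Theorem 3.2

The slow planner's function always lies in a grid of at most $(H/\sigma+2)^S$ functions. Apply Lemma A.4 with $R=H$ to every $V\in\{0,H\}^{\mathcal S}$ and all weights

$$w_k=\gamma^k\,\mathbb 1\{s_0=z,\ s_k=s,\ k<\tau_U\},$$

where $z,s\in\mathcal S$ and $U$ ranges over the grid. For part 2, also apply Lemma A.3 to each singleton. By the choice of $\zeta$, all these events hold together with probability at least $1-\xi$.

**Part 1.** The inequality of Lemma A.4 is affine in $V$, so it extends to all $V\in[0,H]^{\mathcal S}$. Since $\bar\delta_V(s,a)\le(\mathcal TV-V)(s)$, dividing it by $n_z(s)>0$ gives

$$r(s)+\gamma\widehat P_zV(s)-\varepsilon-\Theta/n_z(s)\le\mathcal TV(s).$$

Also $\mathcal TV\ge0$. Taking $V=\widehat V$ in these inequalities and using (3) yields $\widehat V\le\mathcal T\widehat V$. Iterating the monotone contraction $\mathcal T$ gives $\widehat V\le V^\star$.

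**Part 2, slow planner.** Suppose that $U\ge V^\circ$ everywhere and that $U(s)<V^\circ(s)+\sigma$ at some state $s$. Every observed transition from $s$ then has $\delta_U\ge\delta_{V^\circ}-\sigma\ge-2\sigma$. By (2), every clip from $s$ has $Z_k^U\ge Z_k^{V^\circ}-\sigma$. Lemma A.3 shows that $U$ keeps pace on $\{s\}$. So $s$ is not violated.

Hence an update occurs only where $U(s)\ge V^\circ(s)+\sigma$, and $U\ge V^\circ$ is preserved. The same argument shows that a state with $U(s)=0$ is not violated. At termination, therefore, $U\ge V^\circ$ and no state is violated.

**Part 2, fast planner.** Let $z$ maximize $U-\widehat V$, and let $\Delta$ be the maximum. By (3), every $s$ with $n_z(s)>0$ satisfies

$$n_z(s)\big[r(s)+\gamma\widehat P_z\widehat V(s)-\widehat V(s)-\varepsilon\big]\le\Theta.$$

Summing over $s$ gives

$$\sum_{\text{clips from }z}\ \sum_{k<\tau_U}\gamma^k\big(\delta_{\widehat V}(s_k,s_{k+1})-\varepsilon\big)\le S\Theta.\tag{6}$$

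Apply (1) and (2) with $f=U$ and $W=\widehat V$. The inner sum is at least

$$-4b-2\varepsilon\ell_U+(1-\gamma^{\tau_U})\Delta=-4b+(\Delta/H-2\varepsilon)\,\ell_U.$$

Suppose that $\Delta\ge17\varepsilon H$. Since $U$ keeps pace on $\{z\}$, the left side of (6) is at least

$$-4bn+15\varepsilon(nL/3-h\zeta)=nb-15\varepsilon h\zeta.$$

This forces $n\le SH^2\zeta/(2\sigma^2)+15h\zeta/L$, contrary to the hypothesis. Hence $\widehat V\ge U-17\varepsilon H\ge V^\circ-17\varepsilon H$. ∎

### A.2. Proof of Theorem 3.4

The main step is deterministic.

**Lemma A.1 (The Floor Is Rarely Reached).** Let $\omega$ be a plan in which every $f_i$ is credible and every $q_i$ is unrefuted for $V_i$. Then at most $mR^2\zeta/\sigma^2$ clips start in $X_\omega$.

*Proof.* Put $W=V_j$. Take a clip with $s_0\in X_\omega$, and let $f$ and $\rho$ be as in Section 4.3. For $k<\rho$ and $i=i(s_k)$, we have $V_i\ge W$ and $q_i(s_k)\le W(s_k)-18\varepsilon$. Therefore

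$$e_k:=r(s_k)+\gamma V_i(s_{k+1})-q_i(s_k)-2\varepsilon\ \ge\ \delta_W(s_k,s_{k+1})+16\varepsilon.$$

Since $W(s_0)=f(s_0)$, Equations (1) and (2) give

$$\sum_{k<\rho}\gamma^ke_k\ \ge\ -4b+15\varepsilon\sum_{k<\rho}\gamma^k+\gamma^\rho(W-f)(s_\rho).$$

The last term is nonnegative because $W\ge U\ge f$. If $\rho<\tau_f$, then $W(s_\rho)=U(s_\rho)+B$, so that term is at least

$$\gamma^\rho\cdot15\varepsilon h\ \ge\ 15\varepsilon\sum_{\rho\le k<\tau_f}\gamma^k.$$

In both cases,

$$\sum_{k<\rho}\gamma^ke_k\ \ge\ -4b+15\varepsilon\ell_f\ =\ b-15\varepsilon(L/3-\ell_f).$$

Sum this over the $N_\omega$ clips that start in $X_\omega$. The left side becomes a sum of at most $m$ expressions of the form (5), one for each $i$, so it is at most $m\Theta$. By credibility on each of the at most $m$ cells, the right side is at least $bN_\omega-mB\zeta$.

Since $R\ge B\ge15\varepsilon$, we have $B\zeta\le\Theta$. Thus $N_\omega\le2m\Theta/b=mR^2\zeta/\sigma^2$. ∎

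**Range.** For any plan, $\delta_U(s,s')$ lies between $\delta_f(s,s')$ and $\delta_{f'}(s,s')$, where $f$ attains $U$ at $s$ and $f'$ attains it at $s'$. Hence $|\delta_U|\le R_0$. The value $V$ of the plan lies between $U$ and $U+B$, so $|\delta_V|\le R$.

**Good event.** We apply:

- Lemma A.3 to every cell;
- Lemma A.4 to every pair of a plan value and a weight $w^{\omega,i}$;
- Lemma A.2 to $(f^\circ-U)_+\in[0,H]$ for every plan;
- Lemma A.2 to $\varphi_\omega=V_{j-1}-V_j+R\,\mathbb 1_{X_\omega}\in[0,2R]$ for every plan with $j\ge1$.

There are at most $4m\Omega^2$ events, so all hold with probability at least $1-\xi$. Moreover, $m=O(\kappa R/\varepsilon)$ and $\zeta=O(m\log(2|\mathcal F|K/\xi))$. For large $c$, the hypothesis on $N$ therefore gives

$$N\ge m\kappa(R/\varepsilon)^3\zeta.\tag{7}$$

**First inequality.** Since $\|f^\circ-V^\circ\|_\infty\le\sigma/2$, all clips satisfy $\delta_{f^\circ}\ge-2\sigma$ and $Z_k^{f^\circ}\ge Z_k^{V^\circ}-\sigma$. So $f^\circ$ is credible. When the slow loop ends, $\widehat{\mathbb E}(f^\circ-U)_+\le\varepsilon H/\kappa$. By Lemma A.2 and (7),

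$$\mathbb E_\mu(f^\circ-U)_+\le2\varepsilon H/\kappa+2H\zeta/N\le3\varepsilon H/\kappa.$$

The claim follows from $\widehat V\ge U$ and $f^\circ\ge V^\circ-\varepsilon/2$.

**Second inequality.** Choose $q\in\mathcal Q(\widehat V)$ within $\varepsilon$ of $\mathcal T\widehat V$. For every transition,

$$r(s_k)+\gamma\widehat V(s_{k+1})-q(s_k)-2\varepsilon\ \le\ \delta_{\widehat V}(s_k,s_{k+1})-\bar\delta_{\widehat V}(s_k,a_k)-\varepsilon.$$

So $q$ is unrefuted, by Lemma A.4. Append $q$ to the algorithm's plan and call the result $\omega$. The fast loop's stopping condition, Lemma A.1 and (7) give

$$\widehat{\mathbb E}\varphi_\omega\le\frac\varepsilon\kappa+\frac{mR^3\zeta}{\sigma^2N}\le\frac{2\varepsilon}\kappa.$$

By Lemma A.2, $\mathbb E_\mu\varphi_\omega\le4\varepsilon/\kappa+4R\zeta/N\le5\varepsilon/\kappa$.

Outside $X_\omega$, we have $\widehat V^q\le q+18\varepsilon\le\mathcal T\widehat V+19\varepsilon$. Inside $X_\omega$, we use $\widehat V-\mathcal T\widehat V\le R$. Thus $(\widehat V-\mathcal T\widehat V-19\varepsilon)_+\le\varphi_\omega$ everywhere. ∎

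### A.3. Proof of Theorem 3.5

Condition on the data. Along any online trajectory,

$$\sum_{t=1}^T\big[(1-\gamma)\widehat V(s_t)-r(s_t)\big]=-\sum_{t=1}^T\delta_{\widehat V}(s_t,s_{t+1})+\gamma\big(\widehat V(s_{T+1})-\widehat V(s_1)\big).$$

The last term is at most $H+R$. Take expectations and use $\max_a\bar\delta_{\widehat V}=\mathcal T\widehat V-\widehat V$ to obtain

$$\mathrm{Reg}(T)\le\sum_{t=1}^T\mathbb E\Big[\frac{(V^\circ-\widehat V)(s_t)}H+(\widehat V-\mathcal T\widehat V)(s_t)\Big]+\mathrm{BR}(T)+H+R.$$

Under Theorem 3.2, each summand is at most $17\varepsilon$. Under Theorem 3.4, Assumption 3.3(c) bounds it by $(\tfrac12+3+19+5)\varepsilon\le28\varepsilon$. ∎

### A.4. Proof of Theorem 3.6

Fix $j\ge1$. Let $d(y)$ be the tree distance from $y$ to leaf $j$, measured from the room's leaf when $y$ is in a room. Since $d\le2Dh$,

$$\gamma^{d}\ge1-\frac1{4h}\ge\frac78.\tag{8}$$

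We also have $\gamma\ge63/64$ and $\gamma^h\ge31/32$. Hence $1\le\Lambda\le11L/\gamma^h\le12L$, and $3\le J\le4\sqrt\Lambda$. It follows that

$$\frac1{14\sqrt L}\le\eta\le\frac13.\tag{9}$$

**Step 1: optimal values.** We have $V^\star(y,x)=\frac12(H+x+\gamma v(y))$, where $v$ is the unique solution of $v(y)=\max_a\mathbb E[x'+\gamma v(y')]$. We claim that

$$v(y)=\eta H\gamma^{d(y)}+u(y),$$

where $u=\eta(1-\gamma^d)\sum_{k=0}^{h-1-i}\gamma^kG_{i+k}/G_i$ at streak position $i$, and $u=0$ elsewhere. The sum lies in $[1,h]$, so $0\le u\le\eta/4$ by (8). We check the equation in each case.

- *Room $j$.* Here $v=\eta H$. The action *push* attains it, and so does every action at a streak position. The other actions give less.
- *Outside the rooms.* Moving toward leaf $j$ gives $\eta H\gamma^d$, and moving away gives less.
- *Ordinary streak.* *Toss* and *push* give $\eta H\gamma^d+\eta(1-\gamma^d)+\gamma\mathbb Eu(y')=v(y)$. *Leave* omits the last, nonnegative term.
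- *Ordinary walk.* *Leave* gives $\eta H\gamma^d$. The other actions give at most $\eta H\gamma^d-\eta\gamma^d+\eta/4$, which is smaller.

A transition changes $d$ by at most one, so $|\gamma v(y')-v(y)|\le2\eta+\eta/4$. Therefore

$$|\delta_{V^\star}|=\tfrac\gamma2\,\big|x'+\gamma v(y')-v(y)\big|\le1.$$

**Step 2: coverage.** Define a strategy $\pi_{s,j}$ from state $s$ as follows. In ordinary rooms it tosses at streak positions and leaves at walk positions. Outside the rooms it moves toward leaf $j$. In room $j$ it pushes, except that its first action is *leave* if $s$ is at a streak position of that room. By Step 1, it is optimal in $M_j$.

The *shadow* of $\pi_{s,j}$ replaces every *push* by *toss*. For fixed $s$, as $j$ varies, the shadows have at most four distinct $h$-step laws:

- From a room there are two, according to whether $j$ is that room. The nearest branching vertex is $h$ steps away, so no other choice arises.
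- From a vertex of degree three there are at most three.
- From any other position there are two directions, and each meets at most one binary choice.

Let the demonstrator choose uniformly among these laws. It never pushes, so $\nu_s$ is the same in all the MDPs, including $M_0$.

Now compare $\pi_{s,j}$ in $M_j$ with its shadow over $k$ steps, where $1\le k<h$. They differ only in room $j$. There $\pi_{s,j}$ makes at most one passage through the walk, followed by a streak that does not end by step $k$.

Each walk step changes the position by at least the value of its coin. So the walk's coins sum to at most $J$, and they contribute a likelihood ratio

$$\prod(1+\eta x)\le e^{\eta J}=e.$$

The streak contributes at most $1/G_k=C_k/11$. The ratio against $\nu_s$ is thus at most $4eC_k/11\le C_k$. This proves part 1.

**Step 3: ordinary streaks are rare.** In ordinary rooms, put $\phi=i(i+1)/4$ at walk position $i$, and $\phi=\sum_{k=0}^{h-1-i}G_{i+k}/G_i$ at streak position $i$. Put $\phi=0$ elsewhere. Let $I(y)$ indicate an ordinary streak position. Under every action,

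$$I(y)+\mathbb E\phi(y')-\phi(y)\le\tfrac14.\tag{10}$$

Indeed, the fair reflecting walk increases $i(i+1)/4$ by $1/4$ in expectation, and $\phi=\Lambda\le J(J+1)/4$ on entering the streak. In a streak, the left side of (10) is zero under *toss* and *push*. Under *leave*, and everywhere outside the ordinary rooms, it is at most zero.

Since $\phi\ge0$ and $\phi$ vanishes at the root, every strategy spends at most $T/4$ of its first $T$ steps in ordinary streaks, in expectation.

**Step 4: regret.** Run the algorithm in $M_0$. It enters at most $T\le2^{D-2}$ rooms, so some room $j$ is entered with probability at most $1/4$. The probability is the same in $M_j$, because the two processes agree until that room is entered. In $M_j$, the expected time in room $j$ is therefore at most $T/4$.

The next coin has mean at most $\eta$, and it has mean zero outside room $j$ and the ordinary streaks. With Step 3, this gives $\mathbb E\sum_{t\le T}x_t\le\eta T/2$. By Step 1 and (8),

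$$(1-\gamma)V^\star(s)-r(s)=\tfrac\gamma2\big[(1-\gamma)v(y)-x\big]\ge\tfrac\gamma2\big[\tfrac78\eta-x\big].$$

Hence $\mathrm{Reg}(T)\ge3\gamma\eta T/16\ge\eta T/6$. Part 2 follows from (9).

**Step 5: values.** In $M_0$ all rooms are ordinary. Since $\phi\ge0$, inequality (10) remains true with $\gamma\,\mathbb E\phi(y')$ in place of $\mathbb E\phi(y')$. So the expected discounted time in streaks is at most $H/4$, and $v(\text{root})\le\eta H/4$. In $M_j$, we have $v(\text{root})\ge7\eta H/8$. The optimal values differ by at least $5\gamma\eta H/16\ge\eta H/4$, and part 3 follows from (9). ∎

### A.5. Technical Lemmas

**Lemma A.2 (Lower Tail).** Let $Y_i\in[0,y]$ be independent. With probability at least $1-e^{-\zeta}$,
$$\sum_i\big(\tfrac12\mathbb EY_i-Y_i\big)\le y\zeta.$$

*Proof.* For $t\in[0,1]$ we have $e^{-t}\le1-t/2$. Hence $\mathbb E\exp((\frac12\mathbb EY_i-Y_i)/y)\le1$. Multiply over $i$ and apply Markov's inequality. ∎

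**Lemma A.3 (Skill Keeps Pace).** Let $V^\circ$ be $(\sigma,L)$-covered, and fix $X\subseteq\mathcal S$. With probability at least $1-e^{-\zeta}$, the following holds simultaneously for all $f$. If $Z_k^f\ge Z_k^{V^\circ}-\sigma$ for all $k$ on all clips from $X$, then $f$ keeps pace on $X$.

*Proof.* Let $E_k$ be the event that $Z_i^{V^\circ}\ge-b$ for all $i\le k$. Put $\ell^\circ=\sum_{k<h}\gamma^k\mathbb 1_{E_k}\in[0,h]$.

Fix $s$ and $k$ with $C_k(s)<\infty$, and run the sustaining strategy. By absolute continuity, $|\delta_{V^\circ}|\le\sigma$ during its first $k$ steps. The conditional means of these terms are nonnegative. With $\theta=2\varepsilon/\sigma^2$, Hoeffding's lemma gives, for $i<k$,

$$\mathbb E\big[e^{-\theta\gamma^i\delta_{V^\circ}(s_i,s_{i+1})}\mid s_0,\dots,s_i\big]\le e^{\theta^2\gamma^{2i}\sigma^2/2}\le e^{\theta\gamma^i\varepsilon}.$$

So $\exp(-\theta Z_i^{V^\circ})$ is a nonnegative supermartingale for $i\le k$. By Ville's maximal inequality, $E_k$ fails with probability at most $e^{-\theta b}=e^{-2}<1/3$.

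It follows that $\nu_s(E_k)\ge2/(3C_k(s))$, and hence $\mathbb E_{\nu_s}\ell^\circ\ge2L/3$. Condition on the starting states and apply Lemma A.2. With probability at least $1-e^{-\zeta}$,

$$\sum_{\text{clips with }s_0\in X}(L/3-\ell^\circ)\le h\zeta.$$

Finally, let $f$ be as in the statement. Since $\sigma\le b$, the event $E_k$ with $k<h$ implies $k<\tau_f$. Thus $\ell_f\ge\ell^\circ$. ∎

**Lemma A.4 (Selecting on the Past Adds No Luck).** Fix $V$ with $|\delta_V|\le R$ almost surely under every state and action. Fix weights $w_k=w_k(s_0,\dots,s_k)\in[0,1]$. With probability at least $1-e^{-\zeta}$,

$$\sum_{\text{clips}}\sum_{k<h}w_k\big(\delta_V(s_k,s_{k+1})-\bar\delta_V(s_k,a_k)-\varepsilon\big)\le\frac{R^2\zeta}{2\varepsilon}.$$

*Proof.* Reveal the clips one transition at a time, including the hidden actions. Given the past and $a_k$, the weight $w_k$ is fixed, and $\delta_V-\bar\delta_V$ has mean zero and lies in an interval of length $2R$. Put $\theta=2\varepsilon/R^2$. By Hoeffding's lemma, the conditional expectation of $\exp(\theta w_k(\delta_V-\bar\delta_V-\varepsilon))$ is at most

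$$\exp\big(\theta^2w_k^2R^2/2-\theta w_k\varepsilon\big)\le1.$$

The product of these exponentials therefore has expectation at most one. Markov's inequality completes the proof. ∎
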